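# Tight Limits of Sum-Cost Minimization for Nearly Identical Jobs on Machines with Placement Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Champati and Liang showed that, when identical jobs are assigned to m machines under placement constraints, minimizing the sum cost also minimizes the maximum differential cost. On uniform machines, an assignment of least sum completion time therefore has least makespan. We determine how much of this survives when job sizes range over $[1,P]$, with speeds and the number of jobs unrestricted. For every fixed $P>1$, however close to 1, the worst ratio between the makespan of a sum-optimal assignment and the optimal makespan is $\Theta(m^{1/3})$ on uniform machines and $\Theta(\sqrt{\log m})$ on identical machines. We also find the dependence on $P$ up to absolute constants. For any prescribed set of $K$ job sizes, the worst ratio over all $m$ is exactly $K$. For a natural extension of general nondecreasing convex costs, the corresponding ratio is $\Theta(1+\varepsilon m)$ when $P=1+\varepsilon\le2$. In our examples each job may use at most two machines, and every sum-optimal assignment is bad.**

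## I. Introduction

We consider $n$ jobs that must be placed on $m$ heterogeneous machines, where each job may use only some of the machines. Two costs are of interest. One is a sum, such as the total completion time of the jobs. The other is a maximum, such as the makespan.

For identical jobs these costs do not conflict. Harvey et al. [2] proved this for identical machines, and Shan et al. [3] for quadratic costs arising in sensor networks. Champati and Liang [1, Theorem 3] proved it for arbitrary machine-specific convex costs, so that a single algorithm solves both problems.

In practice, jobs such as read requests are only roughly equal. With unequal sizes the sum completion time can still be minimized in polynomial time [4], [5], while makespan minimization is NP-hard. One may hope that nearly equal jobs give a nearly optimal makespan. The best general guarantees that we know follow from equilibrium bounds [6], [7]. They are $O(m)$ for uniform machines and $O(\log m)$ for identical machines, and they do not improve as the sizes approach one another.

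This leads us to ask how far the theorem of [1] extends to sizes in $[1,P]$. Let $\lambda=\ln P$. We measure the worst ratio between the maximum cost of a sum-optimal assignment and the least possible maximum cost. Our contributions are as follows.

- On uniform machines the ratio is $\Theta(\min\{m,\ 1+(m\lambda(1+\lambda))^{1/3}\})$. For $P=1+\varepsilon\le 2$, it tends to 1 if $\varepsilon m\to0$ and to infinity if $\varepsilon m\to\infty$.
- On $m\ge 2$ identical machines the ratio is $\Theta(1+\min\{\ln m,\sqrt{\lambda\ln m}\})$.
- With $K$ job sizes on uniform machines the ratio is at most $K$. As $m$ grows, this bound is approached for *every* set of $K$ sizes, even on identical machines. Thus sizes $1$ and $1.0001$ can already cost a factor arbitrarily close to 2.
- For general nondecreasing convex costs, extended to unequal jobs as in Section II, the ratio is $\Theta(1+\varepsilon m)$ for $P=1+\varepsilon\le2$.

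All implied constants are absolute. The cube root comes from a mechanism like the one that limits the overhang of a stack of $m$ blocks [8], [9].

Section II defines the problem. Section III treats general convex costs and gives an optimality condition. Section IV constructs the examples, and Section V proves matching upper bounds. Section VI discusses related work, and Section VII concludes.

## II. Problem Formulation and Cost Functions

### A. Sum Cost and Differential Cost for Unequal Jobs

A bipartite graph $G=(U\cup V,E)$ joins each job $u_j$ to the machines $v_i$ that may process it. Job $u_j$ has size $p_j\in[1,P]$. A *semi-matching* $M$ assigns each job $u_j$ to one neighbor $v_{M(j)}$.

Machine $v_i$ has a nondecreasing convex cost function $g_i$ with $g_i(0)=0$. Put $\beta_i(k)=g_i(k)-g_i(k-1)$ for $k\ge1$, and $\beta_i(0)=0$. In the flow network of [1], $v_i$ has unit-capacity *cost centers*, of which the $k$th costs $\beta_i(k)$. We charge $p\beta_i(k)$ for a job of size $p$ in that center. It is cheapest to place the $k$th largest job of the machine in its $k$th center.

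Let $N_i^M(t)$ be the number of jobs on $v_i$ with size greater than $t$. The sum cost, and the *differential cost* saved by removing the largest job of $v_i$, are

$$\mathrm{cost}(M)=\sum_i\int_0^P g_i(N_i^M(t))\,dt,\qquad L_i(M)=\int_0^P\beta_i(N_i^M(t))\,dt .$$

Let $\Gamma(M)=\max_iL_i(M)$ and $\Gamma^*=\min_M\Gamma(M)$. We call $M$ *sum-optimal* if it minimizes $\mathrm{cost}(M)$. For $P=1$ these are the two objectives of [1].

### B. Example Cost Functions

For *uniform machines*, $v_i$ needs time $s_i>0$ per unit of size, and $g_i(k)=s_ik(k+1)/2$. Then $\mathrm{cost}(M)$ is the sum completion time when each machine runs its shortest jobs first. Also $L_i(M)=s_i\sum_{j:M(j)=i}p_j$, so $\Gamma(M)$ is the makespan. The machines are *identical* if all $s_i$ are equal.

Let $\rho_{\rm cvx}(m,P)$ be the supremum of $\Gamma(M)/\Gamma^*$ over all instances with at most $m$ machines and $\Gamma^*>0$, and all sum-optimal $M$. Define $\rho_{\rm uni}(m,P)$ and $\rho_{\rm id}(m,P)$ in the same way for uniform and identical machines. By [1], all three equal 1 when $P=1$.

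*Remark 1:* We repeatedly use two consequences of Fubini's theorem. If $\eta$ is Lipschitz with $\eta(0)=0$, and $f(t)=\int\min(t,q)\,d\nu(q)$ for a finite measure $\nu$ on $(0,P]$, then

$$\sum_{j:M(j)=i}\eta(p_j)=\int_0^PN_i^M\eta'\,dt,\qquad \int\eta\,d\nu=\int_0^Pf'\eta'\,dt. \tag{1}$$

Every Lipschitz, concave, nondecreasing $f$ on $[0,P]$ with $f(0)=0$ has this form with $\nu\ge0$. Statements about derivatives are meant almost everywhere.

## III. Cost Centers and Optimality Conditions

In this section we settle general convex costs by an alternating-path argument. We then characterize sum-optimality on uniform machines.

### A. General Convex Costs

**Theorem 1.** *For $P=1+\varepsilon$ with $\varepsilon\ge0$,*

$$1+\Big\lfloor\frac{m-1}2\Big\rfloor\frac{\varepsilon}{1+\varepsilon}\ \le\ \rho_{\rm cvx}(m,P)\ \le\ 1+m\varepsilon .$$

*Proof.* Scale the costs so that $\Gamma^*=1$, and let $M^*$ attain it. Call a center *cheap* if $M^*$ uses it. Since all sizes are at least 1, a cheap center has $\beta_i(k)\le L_i(M^*)\le1$.

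Let $M$ be sum-optimal. Remove the largest job of $v_i$ and re-sort that machine, which saves $L_i(M)$. Now follow an alternating path: the removed job moves to its center under $M^*$, the job displaced there moves to its own center under $M^*$, and so on. The path ends at a free cheap center. If it visits two centers of one machine, the job entering the earlier center can enter the later one instead. We may therefore assume that it has at most $m$ centers.

Shifting along the path costs at most $\varepsilon$ at each occupied center and at most $1+\varepsilon$ at the last center. By the optimality of $M$, we get $L_i(M)\le1+m\varepsilon$.

For the lower bound, let $r=\lfloor(m-1)/2\rfloor\ge1$, the case $r=0$ being trivial. For $1\le j\le2r$, join $u_j$ to $v_j$ and $v_{j+1}$. Give it size 1 if $j$ is odd and size $P$ if $j$ is even. Set $\beta_1(1)=1$ and $\beta_{2r+1}(1)=x>0$. For the other machines, set $\beta_i(1)=1/P$ if $i$ is even and $\beta_i(1)=0$ if $i$ is odd. Make all later centers so expensive that no sum-optimal semi-matching uses one.

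Assigning each $u_j$ to $v_j$ gives $\Gamma=1$ and sum cost $1+r$. This is the only way to avoid both $v_{2r+1}$ and the later centers. Assigning each $u_j$ to $v_{j+1}$ costs $r/P+xP$. Hence, whenever $xP<1+r(1-1/P)$, every sum-optimal $M$ uses $v_{2r+1}$ and has $\Gamma(M)\ge xP$. □

This example uses very steep costs. From here on the machines are uniform, and the answer is different.

### B. Optimality for Uniform Machines

**Definition 1.** *A price system for $M$ consists of concave piecewise linear functions $F_i$ on $[0,P]$, with $F_i(0)=0$, such that*

$$s_iN_i^M(t)\le F_i'(t)\le s_i(N_i^M(t)+1), \tag{2}$$

$$F_{M(j)}(p_j)\le F_i(p_j)\quad\text{for all }(u_j,v_i)\in E. \tag{3}$$

Thus $F_i(p)$ is the price on $v_i$ of a job of size $p$, and every job uses a cheapest neighbor.

**Lemma 1.** *A semi-matching $M$ is sum-optimal if and only if it has a price system. Given a price system for $M$, every sum-optimal $M'$ satisfies $L_i(M')\ge F_i(P)-s_iP$ for all $i$.*

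*Proof.* Give each machine $n+1$ centers. A sum-optimal $M$ solves the assignment linear program from jobs to centers [4], [5]. By duality, there are numbers $\pi_j$ and $y_{ik}\ge0$ with $\pi_j\le s_ikp_j+y_{ik}$ whenever $(u_j,v_i)\in E$. Equality holds if $u_j$ occupies center $k$ of $v_i$, and $y_{ik}=0$ for free centers. Put $F_i(t)=\min_k(s_ikt+y_{ik})$. Then $F_i(0)=0$ and (3) holds.

Let $p_{(1)}\ge\dots\ge p_{(d)}$ be the sizes on $v_i$, and let $p_{(d+1)}=0$. For $k\le d+1$, the line of slope $s_ik$ touches $F_i$ from above at $p_{(k)}$. Since $F_i$ is concave and increasing, (2) follows.

Conversely, let a price system be given, and let $M'$ be any semi-matching. By (2) and convexity,

$$g_i(N_i^{M'})-g_i(N_i^M)\ge F_i'\cdot(N_i^{M'}-N_i^M),$$

with strict inequality wherever $F_i'>s_i(N_i^{M'}+1)$. Integrating and using (1) and (3) gives

$$\mathrm{cost}(M')-\mathrm{cost}(M)\ge\sum_j\big(F_{M'(j)}(p_j)-F_{M(j)}(p_j)\big)\ge0 .$$

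So $M$ is sum-optimal. If $M'$ is also sum-optimal, then $F_i'\le s_i(N_i^{M'}+1)$ almost everywhere. Integration proves the last claim. □

## IV. The Wall Construction

In this section we design price functions first and derive instances from them. Each machine slightly raises the price of one size. Its other jobs are borrowed from lower groups of machines, which have enough capacity to take them back.

### A. Stacks

A *profile* is a function $f(t)=\sum_q\mu(q)\min(t/q,1)$ with finitely many *breakpoints* $q\in[1,P]$ and *weights* $\mu(q)>0$. The weight at $q$ equals $q$ times the drop in slope there.

**Definition 2.** *A stack is a finite set of blocks. Each block $a$ has a positive integer level $\ell(a)$ and a profile $f_a$ with weights $\mu_a$. Each breakpoint $q$ of $f_a$ has a supporting block $\sigma(a,q)$, which is either $a$ itself or a block of lower level, and which satisfies*

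$$f_{\sigma(a,q)}(q)\ge f_a(q). \tag{4}$$

*The height of the stack is $\max_af_a(P)$. For an integer $\Delta\ge2$, its congestion is*

$$C_\Delta=\max_b\sum_{(a,q):\,\sigma(a,q)=b}\Delta^{\ell(b)-\ell(a)}\mu_a(q).$$

**Lemma 2.** *Consider a stack with $A$ blocks, levels at most $D$, and height $R>0$. For every $\Delta\ge2$ and $\delta>0$, there is an instance with $A$ uniform machines, and another with at most $A\Delta^D$ identical machines, with the following properties.*

- *Every job has at most two neighbors, and its size is a breakpoint.*
- *$\Gamma^*\le C_\Delta+\delta$.*
- *Every sum-optimal semi-matching has makespan at least $R-\delta$.*

*Proof.* Let $w_a=\Delta^{D-\ell(a)}$, and let $\tau>0$ be small. Represent block $a$ by $n_a$ machines, each with time $s_a=\tau n_a/w_a$ per unit of size. Take $n_a=1$ for the first instance and $n_a=w_a$ for the second.

Create jobs, together with a semi-matching $M$, so that each machine $v_i$ of block $a$ has $N_i^M(t)=\lfloor f_a'(t)/s_a\rfloor$. Jobs occur only at breakpoints. Block $a$ holds at most $w_a\mu_a(q)/(q\tau)+n_a$ jobs of size $q$. Join each of these jobs to its current machine and to one machine of $\sigma(a,q)$, spreading the latter choices as evenly as possible.

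The profiles satisfy (2) by construction and (3) by (4). By Lemma 1, every sum-optimal semi-matching has makespan at least $R-\tau P$.

Now move every job to its chosen machine in the supporting block. A machine of block $b$ finishes by time

$$s_b\sum_{\sigma(a,q)=b}q\left(\frac{w_a\mu_a(q)/(q\tau)+n_a}{n_b}+1\right)=\sum_{\sigma(a,q)=b}\frac{w_a}{w_b}\mu_a(q)+O(\tau)\le C_\Delta+O(\tau).$$

The stack and $\Delta$ are fixed, so a small enough $\tau$ proves the lemma. □

### B. The Wall

**Lemma 3.** *Let $1\le q_1<\dots<q_K\le P$. Let $0<\gamma\le1$ satisfy $q_{k+1}-q_k\ge\gamma q_{k+1}$ for $1\le k<K$, and let $D$ be a positive integer. There is a stack, called the wall, with $KD$ blocks, $D$ levels, height $K$, and breakpoints among the $q_k$. All its weights are at most $c=1+2K/(D\gamma)$, and*

$$C_\Delta\le c\,\frac{\Delta+1}{\Delta-1}.$$

*Proof.* Put $q_0=0$ and $H(t)=\sum_{k=1}^K\min(t/q_k,1)$. The blocks are the pairs $(\ell,k)$ with $1\le\ell\le D$ and $1\le k\le K$, and $(\ell,k)$ has level $\ell$. Its profile $f=f_{\ell,k}$ is the least concave nondecreasing function on $[0,\infty)$ with

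$$f(q_r)\ge\frac{(\ell-|k-r|)_+}{D}\,H(q_r),\qquad 0\le r\le K. \tag{5}$$

The breakpoints of $f$ are among $q_1,\dots,q_K$, and (5) is an equality at each breakpoint. Also $f\le H\le K$ and $f_{D,K}(q_K)=K$, so the height is $K$.

Let $q_r$ be a breakpoint of $f$, and put $\ell'=\ell-|k-r|$. Since $f$ is positive on $(0,\infty)$, we have $\ell'\ge1$. Support this breakpoint by block $(\ell',r)$. This is the block itself if $r=k$, and a lower block otherwise. Condition (4) follows from (5) for $(\ell',r)$.

To bound the weight, consider $f-\frac{\ell'-1}{D}H$. This difference equals $H(q_r)/D\le K/D$ at $q_r$. By (5), it is nonnegative at $q_{r-1}$, and also at $q_{r+1}$ if $r<K$. It is linear between consecutive sizes and constant after $q_K$. Since $H$ has weight 1 at $q_r$, the weight of $f$ there is at most

$$\frac{\ell'-1}D+\frac KD\left(\frac{q_r}{q_r-q_{r-1}}+\frac{q_r}{q_{r+1}-q_r}\right)\le c,$$

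where the last fraction is omitted if $r=K$.

Finally, block $(\ell',r)$ supports at most one breakpoint of each block $(\ell'+|k-r|,k)$, and no others. Hence $C_\Delta\le c\,(1+2\sum_{d\ge1}\Delta^{-d})$, as claimed. □

### C. Lower Bounds

**Theorem 2.** *The following bounds hold even if every job has at most two neighbors and the best sum-optimal semi-matching is chosen.*

*(a) For any $K$ distinct sizes, there are instances on identical machines that use only these sizes and have $\Gamma(M)/\Gamma^*$ arbitrarily close to $K$ or larger.*

*(b) For $m\ge2$, $\rho_{\rm id}(m,P)=\Omega(1+\min\{\ln m,\sqrt{\lambda\ln m}\})$.*

*(c) $\rho_{\rm uni}(m,P)=\Omega(\min\{m,\ 1+(m\lambda(1+\lambda))^{1/3}\})$.*

*Proof.* (a) Apply Lemmas 2 and 3 with $D$ and $\Delta$ large and $\delta$ small.

In (b) and (c) the ratio is at least 1, so we may assume $P>1$.

(b) Let $K=\lfloor\min\{\frac19\log_2m,\ \frac13\sqrt{\lambda\log_2m}\}\rfloor$. There is nothing to prove if $K=0$. Otherwise put $\alpha=\min\{1,\lambda/K\}$ and $q_k=e^{(k-1)\alpha}\le P$. We can take $\gamma=\alpha/2$ and

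$$D=\lceil K/\gamma\rceil\le3\max\{K,K^2/\lambda\}\le\tfrac13\log_2m .$$

The wall has $C_2\le9$. Lemma 2 uses at most $KD2^D\le8^D\le m$ identical machines, so $\rho_{\rm id}\ge K/9$.

(c) Let $\varepsilon=\min\{1,P-1\}$ and $J_0=1+\lfloor\log_4(P/(1+\varepsilon))\rfloor$. Then $\varepsilon=\Theta(\lambda/(1+\lambda))$ and $J_0=\Theta(1+\lambda)$. Fix integers $1\le J\le J_0$ and $K\ge1$. For $b=0,\dots,J-1$, build wall $b$ on the sizes

$$4^b\big(1+(k-1)\varepsilon/K\big),\qquad 1\le k\le K,$$

with $\gamma=\varepsilon/(2K)$ and $D=\lceil K/\gamma\rceil\le3K^2/\varepsilon$. All weights are at most 3.

We place these walls on top of one another. For $b\ge1$, let $t_b\le4^b/2$ be the largest size of wall $b-1$. Raise the levels of wall $b$ by $bD$, and add $\frac{bK}2\min(t/t_b,1)$ to each of its profiles. At the sizes of wall $b$ this adds the same constant to every profile, so (4) is preserved there.

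Support each new breakpoint $t_b$ by block $(D,K)$ of wall $b-1$. The modified profile of that block equals $K+(b-1)K/2=(b+1)K/2$ at $t_b$. An original profile of wall $b$ is linear on $[0,4^b]$ and at most $K$, so it is at most $K/2$ at $t_b$. Thus (4) also holds at $t_b$.

The combined stack has height $(J+1)K/2$ and at most $3JK^3/\varepsilon$ blocks. Each block supports at most one of its own breakpoints, so $\lim_{\Delta\to\infty}C_\Delta\le3$. By Lemma 2,

$$\rho_{\rm uni}(m,P)\ge JK/6\quad\text{whenever }JK^3\le Y:=\varepsilon m/3. \tag{6}$$

If $Y<1$, the bound claimed in (c) is $O(1)$. Otherwise take $J=\min\{J_0,\lfloor Y\rfloor\}$ and $K=\lfloor(Y/J)^{1/3}\rfloor\ge1$. If $J=J_0$, then

$$JK\ge\tfrac12(YJ_0^2)^{1/3}=\Omega\big((m\lambda(1+\lambda))^{1/3}\big).$$

If $J<J_0$, then $J_0\ge2$, so $\varepsilon=1$ and $JK\ge\lfloor m/3\rfloor=\Omega(m)$. □

## V. Matching Upper Bounds

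Throughout this section $M$ is sum-optimal, $(F_i)$ is a price system for $M$, and $N_i=N_i^M$.

### A. A Fixed Number of Sizes

**Theorem 3.** *Suppose that the job sizes are $q_1,\dots,q_K$ and the machines are uniform. Let $T_k$ be the optimal makespan for the jobs of size $q_k$ alone. Then*

$$\Gamma(M)\le T_1+\dots+T_K\le K\,\Gamma^* .$$

*For no set of $K$ sizes can the factor $K$ be reduced.*

*Proof.* Put $H(t)=\sum_kT_k\min(t/q_k,1)$, $R_i=\lfloor H'/s_i\rfloor$ and $\phi_i=(F_i-H)_+$. Let $M^\circ$ combine the $K$ single-size optima. The step function $R_i$ drops at $q_k$ by at least $\lfloor T_k/(s_iq_k)\rfloor$. This is at least the number of jobs of size $q_k$ on $v_i$ under $M^\circ$. By (1) and (3),

$$\sum_i\int_0^PN_i\phi_i'=\sum_j\phi_{M(j)}(p_j)\le\sum_j\phi_{M^\circ(j)}(p_j)\le\sum_i\int_0^PR_i\phi_i' .$$

Where $\phi_i'>0$, (2) gives $s_i(N_i+1)>H'$, so $N_i\ge R_i$. Where $\phi_i'<0$, it gives $s_iN_i<H'$, so $N_i\le R_i$. Thus $(N_i-R_i)\phi_i'$ is nonnegative, and the displayed inequality forces it to vanish almost everywhere.

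On $\{\phi_i>0\}$ we therefore have $N_i=R_i$ or $F_i'=H'$. In both cases $s_iN_i\le H'$. If $t_0$ is the last zero of $\phi_i$ in $[0,P]$, then

$$L_i(M)=\int_0^Ps_iN_i\le F_i(t_0)+H(P)-H(t_0)\le H(P)=\sum_kT_k .$$

Tightness is Theorem 2(a). □

### B. Comparison with a Makespan-Optimal Semi-Matching

Scale the $s_i$ so that $\Gamma^*=1$, and fix $M^*$ attaining it. The next lemma follows, up to constants, from known equilibrium bounds [6], [7]. We include a short proof.

**Lemma 4.** *$\Gamma(M)\le3m$. On identical machines, $\Gamma(M)\le3(1+\log_2m)$.*

*Proof.* For $c\ge0$, let $V_c=\{i:L_i(M)>c\}$ and $w(c)=\sum_{i\in V_c}1/s_i$. Fix $i\in V_c$, and consider the jobs on $v_i$ that $M^*$ places outside $V_c$. Let $u_j$ be the largest, if there is one. Removing $u_j$ saves $s_i\sum_{l:M(l)=i}\min(p_l,p_j)$, which is at least the time that these jobs take on $v_i$. Adding $u_j$ to $v_{M^*(j)}$ costs at most $c+1$. By sum-optimality, these jobs take time at most $c+1$ on $v_i$.

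So for each $i\in V_{c+3}$, machine $v_i$ holds size more than $2/s_i$ in jobs that $M^*$ places inside $V_c$. The total size of such jobs is at most $w(c)$. Hence $w(c+3)\le w(c)/2$, which implies both claims. □

Let $f_i$ interpolate $F_i$ linearly at 0 and at the sizes of the jobs that $M$ or $M^*$ places on $v_i$. Keep $f_i$ constant after the last of these points. Then $f_i$ is concave and nondecreasing, so

$$f_i(t)=\int\min(t,q)\,d\nu_i(q)$$

for a nonnegative atomic measure $\nu_i$ on $[1,P]$. Since $N_i$ is constant between interpolation points and zero after the last, $f_i$ satisfies (2). In particular, $L_i(M)\le f_i(P)$.

**Lemma 5.** *Let $\psi(t,y)\ge0$ be continuous and nondecreasing in $y$, and put $\psi_i(t)=\psi(t,f_i(t))$. Then*

$$\sum_i\frac1{s_i}\int t\,\psi_i(t)\,d\nu_i(t)\le3\sum_i\frac1{s_i}\max_{[1,P]}\psi_i . \tag{7}$$

*Proof.* Let $d$ and $d^*$ count the jobs of size $q$ on $v_i$ under $M$ and $M^*$. If $q$ is an atom of $\nu_i$, then $d+d^*\ge1$, and (2) gives $\nu_i(\{q\})/s_i\le d+1\le2d+d^*$. By (3), the left side of (7) is at most

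$$2\sum_jp_j\psi_{M(j)}(p_j)+\sum_jp_j\psi_{M^*(j)}(p_j)\le3\sum_jp_j\psi_{M^*(j)}(p_j).$$

Finally, $M^*$ places total size at most $1/s_i$ on $v_i$. □

For $P>1$ and a parameter $\kappa>0$, we compare each $f_i$ with the concave barrier

$$B(t)=\kappa\int_1^P\min(t,q)\,\frac{dq}{q^2}.$$

This function is linear on $[0,1]$, satisfies $B'(t)\le\kappa/t$ on $[1,P]$, and has $B(P)=\kappa\lambda$. Put $z_i=f_i-B$. By (1), every Lipschitz $\eta$ with $\eta(0)=0$ satisfies

$$\int_0^Pz_i'\eta'\,dt=\int\eta\,d\nu_i-\kappa\int_1^P\frac{\eta(t)}{t^2}\,dt. \tag{8}$$

### C. Uniform Machines

We raise one concave function until it covers all the $z_i$, handling one machine at a time. Let $\omega(t)=\max(1,t)$, and define the energy

$$\Phi(h)=\int_0^P\omega\,(h')^2\,dt .$$

Call $h$ *admissible* if it is Lipschitz, concave and nondecreasing on $[0,P]$, with $h(0)=0$. We say that $h$ *covers* $v_i$ if $h\ge z_i$ on $[1,P]$.

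**Lemma 6.** *Let $\kappa\lambda\ge12$, and let $h$ be admissible. If $h$ does not cover every machine, then some admissible $\tilde h\ge h$ covers an additional machine and satisfies $\Phi(\tilde h)\le\Phi(h)+42/\kappa$.*

*Proof.* Apply Lemma 5 with $\psi(t,y)=(y-B(t)-h(t))_+$. Covered machines contribute zero to both sides of (7). Hence some uncovered $v_i$ satisfies

$$\int t\phi\,d\nu_i\le3a,\qquad\text{where }\phi=(z_i-h)_+\text{ and }a=\max_{[1,P]}\phi>0 .$$

Put $\eta=\omega\phi$, $I=\int_0^Pz_i'\eta'\,dt$ and $Q=\kappa\int_1^P\phi\,dt/t$. By (8),

$$I+Q\le3a. \tag{9}$$

We first show that $a$ is small. By (1), $\int_0^P h'\eta'\ge0$. Also, $\phi'$ and $\eta'$ vanish almost everywhere on $\{\phi=0\}$. Therefore

$$I\ge\int_0^P\phi'\eta'=\int_0^1(\phi')^2+\int_1^Pt(\phi')^2+\frac{\phi(P)^2-\phi(1)^2}2\ge\int_1^Pt(\phi')^2,$$

where we used $\phi(1)^2\le\int_0^1(\phi')^2$. With (9), this gives

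$$\int_1^P\Big(t(\phi')^2+\frac{\kappa\phi}t\Big)dt\le3a .$$

The second term shows that $\min_{[1,P]}\phi\le3a/(\kappa\lambda)\le a/4$. The integrand is at least $2\sqrt{\kappa\phi}\,|\phi'|$, so

$$3a\ge\tfrac43\sqrt\kappa\,\big(a^{3/2}-(a/4)^{3/2}\big)=\tfrac76\sqrt\kappa\,a^{3/2}.$$

Hence $a\le7/\kappa$.

Next, we bound the energy of $h+\phi=\max(h,z_i)$:

$$\Phi(h+\phi)-\Phi(h)=\int_0^P\omega\phi'(2z_i'-\phi')\le2\int_0^P\omega\phi'z_i'=2I-2\int_1^P\phi z_i' .$$

On $[1,P]$ we have $z_i'\ge-B'\ge-\kappa/t$. The increase is thus at most $2(I+Q)\le6a\le42/\kappa$.

It remains to restore admissibility. In the variable $x(t)=\int_0^tdr/\omega(r)$, the energy of a function is the integral of its squared derivative. Define $\tilde h$ by $\tilde h(0)=0$, with $d\tilde h/dx$ equal to the nonincreasing rearrangement of the positive part of $d(h+\phi)/dx$. Then $\tilde h\ge h+\phi$ and $\Phi(\tilde h)\le\Phi(h+\phi)$. The function $\tilde h$ is Lipschitz, concave and nondecreasing in $x$, and $x(t)$ has the same three properties. So $\tilde h$ is admissible. □

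**Theorem 4.** *For all $m\ge1$ and $P\ge1$, let $X=(m\lambda(1+\lambda))^{1/3}$. Then*

$$\rho_{\rm uni}(m,P)\le\min\{3m,\ 12+7X\},\qquad \rho_{\rm uni}(m,P)=\Theta(\min\{m,1+X\}).$$

*Proof.* The case $P=1$ is known [1], so let $P>1$. Start from $h=0$ and apply Lemma 6 at most $m$ times. We obtain an admissible $h$ that covers all machines and has $\Phi(h)\le42m/\kappa$. Since $\int_0^Pdt/\omega=1+\lambda$, the Cauchy–Schwarz inequality gives $h(P)^2\le(1+\lambda)\Phi(h)$. Hence

$$\Gamma(M)\le B(P)+h(P)\le\kappa\lambda+\sqrt{42X^3/(\kappa\lambda)} .$$

Choose $\kappa\lambda=\max\{12,2X\}$. The right side is then at most $12+(2+\sqrt{21})X\le12+7X$. Lemma 4 and Theorem 2(c) complete the proof. □

### D. Identical Machines

**Theorem 5.** *Consider uniform machines, and let $W\ge(\max_is_i)\sum_l1/s_l$. If $0<\lambda\le\ln W$, then*

$$\Gamma(M)\le\big(8+9\sqrt{\lambda\ln W}\big)\,\Gamma^* .$$

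*For $m\ge2$ and $P\ge1$, we have $\rho_{\rm id}(m,P)=\Theta(1+\min\{\ln m,\sqrt{\lambda\ln m}\})$.*

*Proof.* Let $\theta=\max\{1/\lambda,\sqrt{(\ln W)/\lambda}\}\ge1$ and $\kappa=8\theta$. Put $\xi_i=e^{\theta z_i}$. Apply (8) with $\eta(t)=t\xi_i(t)$ on $[1,P]$ and $\eta(t)=t\xi_i(1)$ on $[0,1]$. Since $z_i$ is linear on $[0,1]$,

$$\int t\xi_i\,d\nu_i=\int_1^P\Big(\frac{\kappa\xi_i}t+\theta t\xi_i(z_i')^2\Big)dt+z_i(1)\xi_i(1)+\frac{\xi_i(P)-\xi_i(1)}\theta .$$

The terms outside the integral sum to at least $-1/\theta$, because $e^y(y-1)\ge-1$ for all real $y$.

Split the term $\kappa\xi_i/t$ into two halves. One half integrates to at least $(\kappa\lambda/2)\min\xi_i\ge4\min\xi_i$, where extrema are taken over $[1,P]$. For the other half,

$$\frac{4\theta\xi_i}t+\theta t\xi_i(z_i')^2\ge4\theta\xi_i|z_i'|=4|\xi_i'| .$$

It follows that $\int t\xi_i\,d\nu_i\ge4\max\xi_i-1/\theta$. Lemma 5 with $\psi(t,y)=e^{\theta(y-B(t))}$ now gives

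$$\sum_i\frac{\max\xi_i}{s_i}\le\frac1\theta\sum_i\frac1{s_i}.$$

Thus $\xi_i(P)\le W$ for every $i$, and

$$L_i(M)\le f_i(P)\le8\theta\lambda+\frac{\ln W}\theta\le8+9\sqrt{\lambda\ln W}.$$

For identical machines, take $W=m$ if $0<\lambda\le\ln m$, and use Lemma 4 if $\lambda>\ln m$. The case $\lambda=0$ is known [2]. The lower bound is Theorem 2(b). □

*Remark 2:* The uniform machines in Section IV have widely different speeds. Theorem 5 shows that this is necessary. With sizes in $[1,2]$, a ratio of order $m^{1/3}$ requires $\max_is_i/\min_is_i\ge\exp(\Omega(m^{2/3}))$ for large $m$.

## VI. Related Work

We group the closest earlier results by machine model, and then credit the sources of our techniques.

### A. Uniform Machine Model

The statement of [1] for uniform machines is the case $K=1$ of Theorem 3. Its general form for nondecreasing convex costs is the case $\varepsilon=0$ of Theorem 1.

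Cohen, Dürr and Nguyen [6] studied selfish jobs on machines that share their time equally among jobs. The exact potential of their game is our sum cost, so a sum-optimal semi-matching is a Nash equilibrium. They proved that the worst equilibrium has makespan ratio $\Theta(m)$ on unrelated machines. Theorem 4 improves the resulting bound in our model to $\Theta(m^{1/3})$ for fixed $P>1$. It also shows that the linear bound becomes tight only when $\ln P=\Omega(m)$.

Stein and Wein [11] showed that schedules within a factor 2 of both optima exist in very general models. Our lower bounds concern exact minimization of the sum cost, as in [1], and do not exclude such compromises.

### B. Identical Machine Model

Without placement constraints, the makespan of sum-optimal schedules was studied in [5], [12], and the ratios are constant. With placement constraints, the worst equilibrium has ratio $\Theta(\log m)$ [6], [7]. A lower bound for some equilibrium does not imply one for the minimizer of the potential. Theorem 5 shows that the minimizer has ratio $\Theta(\sqrt{\log m})$ for fixed $P>1$, and reaches order $\log m$ only when $P=m^{\Omega(1)}$. For unit jobs that can all be placed on distinct machines, Gałązka and Wdowicka [14] recently found the exact sum-cost loss of local optima.

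### C. Techniques

The assignment formulation behind Lemma 1 is due to Horn [4] and to Bruno, Coffman and Sethi [5]. Groups of machines with geometrically changing sizes are standard in load-balancing lower bounds [6], [13]. Testing an inequality with truncations and exponentials, as in Section V, is borrowed from the theory of elliptic equations [10].

Paterson and Zwick [8] built brick-wall stacks of $m$ blocks with overhang of order $m^{1/3}$. Paterson et al. [9] proved this order optimal by tracking quadratic quantities under local mass movements. To see the analogy, regard each linear piece of a profile as a mass equal to its length, located at its slope. Adding a corner of bounded weight then resembles one of their moves. This analogy guided the wall and the energy argument of Lemma 6, although we use no theorem from those papers.

## VII. Conclusion

We have measured how the agreement between sum cost and maximum differential cost breaks down when jobs are unequal. For a fixed size ratio greater than 1, the worst loss has order $m$ for general nondecreasing convex costs, $m^{1/3}$ for uniform machines, and $\sqrt{\log m}$ for identical machines. With $K$ sizes on arbitrarily many uniform or identical machines, the worst loss is exactly $K$, however close the sizes are. The leading constants in Theorems 4 and 5 remain open.
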